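# HAMILTONIAN CYCLES AND BLACKWELL'S EXPANSION: A SHORT PROOF OF THE FILAR–LIU THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1996 Filar and Liu proved that, for a sufficiently small perturbation parameter $\epsilon$, the Hamiltonian cycles of a directed graph minimize the $(1,1)$-entry of the fundamental matrix over the deterministic policies of a singularly perturbed Markov decision process. We give a short proof in which no perturbed quantity is computed. On the states reachable from the home node the perturbation is regular, so it is enough to take $\epsilon=0$, where the entry is read off a geometric series. A separate calculation shows that $\epsilon\le 3/(N^2+3N)$ is small enough for a graph with $N$ nodes, and that the constant $3$ in the numerator is asymptotically best possible.

*Key words:* Hamiltonian cycle, Markov decision process, fundamental matrix, regular perturbation.

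## 1 Introduction

In 1996 Filar and Liu [2] showed that the first two coefficients of Blackwell's expansion [1] detect Hamiltonian cycles (HC's for short). They used the embedding of a graph in a singularly perturbed Markov decision process (MDP) due to Filar and Krass [3]. Their proof puts each type of deterministic policy in a normal form, finds its perturbed stationary distribution, and solves a second perturbed linear system up to $O(\epsilon)$. It is organized in six lemmas and two corollaries.

Ejov, Filar and Nguyen [4] later found the exact values of the functional and showed that, in a Hamiltonian graph, the HC's are precisely its minimizers when $\epsilon\le 1/N^2$. Versions for doubly stochastic policies, and the link with moments of the return time to the home node, were developed by Borkar, Ejov and Filar [5], [6] and by Litvak and Ejov [7].¹

The present proof rests on one observation. The perturbation is singular because a policy can have several cycles, but the functional depends only on the states reachable from the home node, and these contain exactly one cycle. The other two ingredients are known. Continuity of the fundamental matrix at a chain with one ergodic class goes back to Schweitzer [9] (see also [10]), and the discounted count of visits to the home node was used to recognize HC's by Feinberg [8]. We prove what we need of both.

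Section 2 fixes the notation. Section 3 contains the theorem and its complete proof, and then states an explicit range for $\epsilon$. That supplement, which the theorem does not need, is proved in Section 4.

¹ The accounts of [4]–[10] rely on published summaries and on recollection, not on a fresh reading of their proofs.

## 2 Preliminaries, Notation and Review

Apart from elementary facts about finite Markov chains, we use only the classical result by which the functional is defined (Blackwell [1]). For every finite stochastic matrix $P$ the limit
$$P^*=\lim_{T\to\infty}\frac1{T+1}\sum_{t=0}^{T}P^t$$
exists, is stochastic, and satisfies $P^*P=P^*$. The *fundamental matrix* $Z=[I-P+P^*]^{-1}$ exists, and
$$\sum_{t\ge0}\beta^tP^t(1,1)=\frac{x_1}{1-\beta}+y_1+o(1)\qquad(\beta\uparrow1),\tag{1}$$
where $x_1=P^*(1,1)$ and $y_1=Z(1,1)-P^*(1,1)$. In particular, the sequence $P^t(1,1)$ determines $x_1$ and $y_1$.

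### 2.1 Embedding the Graph in an MDP

Let $G$ be a directed graph on the nodes $1,\dots,N$, where $N\ge2$. Node $1$ is the *home node*. A *deterministic policy* $f$ selects an arc $(i,f(i))$ at every node $i$, and $C(D)$ is the finite set of these policies. Following [2], we write $f\in C_m^1$ if the walk $1,f(1),f(f(1)),\dots$ first returns to $1$ after $m$ steps, and $f\in B$ if it never returns. The HC's are the members of $C_N^1$.

For $0\le\epsilon<1$ the perturbed transition matrix $P(f,\epsilon)$ of [3] has the rows
$$e_{f(1)}\quad\text{(row 1)},\qquad (1-\epsilon)\,e_{f(i)}+\epsilon\, e_1\quad\text{(row } i>1),\tag{2}$$
where $e_j$ is the $j$-th unit row vector. The functional of Filar and Liu is the sum of the two coefficients in (1) for this matrix. By their definitions,
$$L(f,\epsilon):=x_1+y_1=[I-P(f,\epsilon)+P^*(f,\epsilon)]^{-1}(1,1).\tag{3}$$

The fundamental matrix as a whole need not be continuous at $\epsilon=0$. For example, if $f$ consists of the cycles $1\to2\to1$ and $3\to4\to3$, then for $\epsilon>0$ its $(3,3)$-entry is $1/(2\epsilon-\epsilon^2)$.

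## 3 Main Results

The following is Theorem 3.1 of [2], together with the fact that there are no other minimizers.

**Theorem 3.1** *Let $f^*\in C(D)$ be a HC. For all sufficiently small $\epsilon\ge0$,*
$$L(f^*,\epsilon)=[I-P(f^*,\epsilon)+P^*(f^*,\epsilon)]^{-1}(1,1)=\min_{f\in C(D)}L(f,\epsilon),$$
*and only HC's attain the minimum.*

We evaluate $L$ at $\epsilon=0$ and then show that it is continuous there.

**Lemma 3.1** *If $f\in C_m^1$ then $L(f,0)=\frac12+\frac1{2m}$. If $f\in B$ then $L(f,0)=1$.*

**Proof:** For $\epsilon=0$ the chain follows $f$. If $f\in C_m^1$, it is at home exactly at the times $0,m,2m,\dots$, so the series in (1) is
$$\frac1{1-\beta^m}=\frac{1/m}{1-\beta}+\frac{m-1}{2m}+o(1).$$
Hence $x_1+y_1=\frac12+\frac1{2m}$. If $f\in B$, the series equals $1$, so $x_1=0$ and $y_1=1$. □

**Lemma 3.2** *For every $f\in C(D)$, $L(f,\epsilon)\to L(f,0)$ as $\epsilon\to0$.*

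**Proof:** Let $R=\{1,f(1),f(f(1)),\dots\}$. From $i$ the chain moves only to $f(i)$ or to $1$, so it never leaves $R$. Thus the $R\times R$ submatrix $Q_\epsilon$ of $P(f,\epsilon)$ is stochastic and gives the same series (1). Therefore
$$L(f,\epsilon)=[I-Q_\epsilon+Q_\epsilon^*]^{-1}(1,1),\qquad 0\le\epsilon<1.\tag{4}$$

On $R$ the arcs of $f$ form one cycle, possibly with a path leading into it. So $Q_0$ has only one stationary distribution, the uniform one on that cycle, and $Q_0^*$ is the only stochastic matrix $M$ with $MQ_0=M$. Since $Q_\epsilon^*Q_\epsilon=Q_\epsilon^*$, every limit point of $Q_\epsilon^*$ as $\epsilon\to0$ is such a matrix. By compactness, $Q^*_\epsilon\to Q^*_0$. The lemma now follows from (4) and the continuity of matrix inversion. □

**Proof of Theorem 3.1:** The first equality is (3). Any two HC's differ by a relabelling of the nodes that fixes $1$. Such a relabelling respects (2), so all HC's have the same value of $L$ for each $\epsilon$.

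If $f$ is not a HC, then $L(f,0)>\frac12+\frac1{2N}=L(f^*,0)$ by Lemma 3.1. By Lemma 3.2, these finitely many strict inequalities persist for all sufficiently small $\epsilon$. □

Like the proof in [2], this argument does not say how small $\epsilon$ must be. The reduction (4) also leads quickly to an explicit range, which contains the range $\epsilon\le1/N^2$ of [4].

**Proposition 3.1** *(i) If $G$ has a HC, the conclusions of Theorem 3.1 hold for $0\le\epsilon\le 3/(N^2+3N)$.*

*(ii) Fix $c>3$. If $N$ is sufficiently large, $G$ is the complete directed graph and $\epsilon=c/N^2$, then no HC minimizes $L(\cdot,\epsilon)$ over $C(D)$.*

## 4 The Remaining Proof

**Proof of Proposition 3.1:** We first derive the exact values of $L$, for which formulas were first given in [4].

The matrix $Q=Q_\epsilon$ in (4) has one ergodic class. We saw this for $\epsilon=0$, and for $\epsilon>0$ every state leads to $1$. So every row of $Q^*$ is the stationary distribution $\pi$. Let $z$ be the first row of $[I-Q+Q^*]^{-1}$, so that $L(f,\epsilon)=z_1$. The rows of $I-Q+Q^*$ sum to $1$, and hence so does $z$. Thus
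$$\pi=\pi Q,\qquad z=zQ+e_1-\pi,\qquad \sum_j\pi_j=\sum_jz_j=1.\tag{5}$$

If $f\in B$, the first column of $Q$ is $(0,\epsilon,\dots,\epsilon)^T$. Then (5) gives $\pi_1=\epsilon(1-\pi_1)$ and $z_1=\epsilon(1-z_1)+1-\pi_1$, whence
$$L(f,\epsilon)=1-\frac{\epsilon}{(1+\epsilon)^2}>\frac34.\tag{6}$$

If $f\in C_m^1$, number the states of $R$ as $1,\dots,m$ along the cycle, and put
$$q_1=1,\qquad q_j=(1-\epsilon)^{j-2}\ \ (j\ge2),\qquad d_m=\sum_{j=1}^mq_j,\qquad s_m=\sum_{j=1}^mjq_j.$$
For $j\ge2$ the only nonzero entry in column $j$ of $Q$ is $Q(j-1,j)=q_j/q_{j-1}$. So (5) gives $\pi_j=q_j/d_m$ and then, by induction on $j$,
$$z_j=q_j\Big(z_1-\frac{j-1}{d_m}\Big).$$
Summing over $j$, we obtain
$$L(f,\epsilon)=\lambda_m:=s_m/d_m^2.\tag{7}$$

To compare consecutive values, write $q=q_{m+1}$ and
$$\Delta=(m+1)d_m-2s_m=\sum_{1\le i<j\le m}(q_i-q_j).$$
Since $d_{m+1}=d_m+q$ and $s_{m+1}=s_m+(m+1)q$,
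$$\lambda_m-\lambda_{m+1}=\frac{q\,(qs_m-d_m\Delta)}{d_m^2\,d_{m+1}^2}.\tag{8}$$

(i) We have $\lambda_1=1$ and $\lambda_2=\frac34$. By (6) and (7), it is enough to show that (8) is positive for $2\le m\le N-1$. For $i\le j\le m$ we have $q\le q_j\le1$ and $0\le q_i-q_j\le(j-i)\epsilon$. Hence
$$s_m\ge \frac{q\,m(m+1)}2,\qquad d_m\le m,\qquad 0\le\Delta\le\frac{\epsilon(m^3-m)}6.$$
Bernoulli's inequality gives $q^2\ge1-2(m-1)\epsilon$, and therefore
$$qs_m-d_m\Delta\ \ge\ \frac{m(m+1)}6\,\big[\,3-\epsilon(m-1)(m+6)\,\big].$$
The right side is positive, because $(m-1)(m+6)\le(N-2)(N+5)<N^2+3N$.

(ii) Take $m=N-1$ and $\epsilon=c/N^2$, and let $N\to\infty$. Then $q\to1$, so $d_m\sim N$ and $s_m\sim N^2/2$. For $2\le i<j\le m$ we also have $q_i-q_j\ge(j-i)\epsilon q$. Together with the upper bound on $\Delta$ above, this gives $\Delta\sim cN/6$. Hence
$$qs_m-d_m\Delta=\big(3-c+o(1)\big)\frac{N^2}6,$$
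which is negative for large $N$. By (8), $\lambda_{N-1}<\lambda_N$. The complete graph has a policy in $C^1_{N-1}$, so no HC is a minimizer. □

## 5 Conclusions

Theorem 3.1 follows from a geometric series and a compactness argument. The perturbed stationary distributions and linear systems of [2] are not needed for it, and neither are the exact values of [4].

One could also prove the theorem through the return time $\tau$ to the home node, in the spirit of [5]–[7]. That route needs an identity expressing $L$ by the first two moments of $\tau$, and then an evaluation of those moments. The class $B$ requires separate care, since both moments diverge there as $\epsilon\to0$. Lemma 3.2 treats all deterministic policies at once. It uses only two properties of the perturbation: it is continuous in $\epsilon$, and it creates new transitions only to the home node.
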